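# The Birthday Threshold for the Model-based Bootstrap of Controlled Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data the model-based bootstrap of a controlled Markov chain (CMC) needs when the number of states $S$ grows with the trajectory length $n$. Learning the transition kernel takes $n\gtrsim S^2$ in general, yet we prove that the bootstrap needs only $n\gg\sqrt S$. Consider a stationary behavior policy with occupation measure $p$, under a regeneration condition whose ingredients the user need not know. The bootstrap is consistent for every bounded average of transitions if and only if $n\|p\|_2\to\infty$ and short loops through rarely visited states are negligible. Under the first condition alone, its confidence intervals (CIs) still have at least nominal asymptotic coverage. For arbitrary nonstationary and history-dependent policies, the sharp threshold for averages of martingale differences, such as Bellman errors, is $n\gg S$. The main tool is an exact second-moment formula for determinants of randomly permuted matrices, which replaces consistency of the fitted kernel. The results give valid CIs for offline policy evaluation (OPE) with linear function approximation, even when most states are never visited.

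## 1 Introduction

The usual argument for a bootstrap (Efron, 1979) is that the fitted model is close to the true one. Su, Banerjee and Klabjan (2026) carry this argument out for the model-based bootstrap of a fixed finite CMC. In offline reinforcement learning (RL), however, the state space is often far larger than the dataset. Learning a kernel on $S$ states takes order $S^2$ observations in general (Wolfer and Kontorovich, 2019), and when $n\ll S$ almost every fitted row may be a point mass. We show that the bootstrap remains valid far into this regime, and we identify exactly where it fails.

We first fix notation. Let $\{(X_i,A_i)\}_{i\ge0}$ be a CMC with finite state space $\mathcal S$, finite action space $\mathcal A$, kernel $M^{(a)}_{s,t}$ and unknown behavior policy $\pi_b$. We observe the transitions $Y_i=(X_i,A_i,X_{i+1})$ for $0\le i<n$. For a function $f$ of a transition with $|f|\le1$, put $\bar f=n^{-1}\sum_{i<n}f(Y_i)$. The spaces, kernel, policy, initial law and $f$ may all depend on $n$. Limits are taken as $n\to\infty$.

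**Model-based Bootstrap:** The data may contain no departure from $X_n$, so we close the trajectory by replacing $X_n$ with $X_0$. This changes $\bar f$ by at most $2/n$. From the counts of the closed dataset, form
$$\hat M^{(a)}_{s,t}=N^{(a)}_{s,t}/N_s^{(a)},\qquad \hat\pi_b(a\mid s)=N_s^{(a)}/N_s .$$
The bootstrap runs $(\hat M,\hat\pi_b)$ for $n$ steps from its stationary law $(N_s/n)_s$. Equivalently, at state $s$ it picks one of the $N_s$ observed transitions out of $s$ uniformly at random. We write $Y_i^*$ for its transitions, $\bar f^*$ for its average and $\mathbb E^*$ for expectation given the data.

On a sparse dataset this procedure replays the observed path until it reaches a state that was visited twice. There it may switch to the other visit. It thus acts like a block bootstrap whose blocks are delimited by the self-intersections of the trajectory. As in the birthday problem, these appear once $n$ exceeds $\sqrt S$.

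The contributions are as follows.

- **A necessary and sufficient condition.** Theorem 1 characterizes bootstrap consistency under stationary policies, with no restriction on $S$. Above the birthday threshold, the only possible asymptotic error is conservative. (See Section 3.2.)
- **Episodes and history dependence.** Independent episodes need no condition on $S$ (Proposition 1). Under arbitrary policies, $S=o(n)$ suffices (Proposition 2), and this order cannot be improved. (See Sections 3.2 and 4.)
- **Function approximation.** Proposition 3 validates the tabular bootstrap for least-squares OPE, including misspecified features under stationary policies. (See Section 3.3.)

Section 2 reviews earlier work, Section 3 states the results, Section 4 gives examples and Section 5 concludes. The appendices contain the proofs.

## 2 Related Work

Resampling from an empirical transition matrix goes back to Kulperger and Prakasa Rao (1989) and Athreya and Fuh (1992). Su et al. (2026) treat finite CMCs with history-dependent policies, and Wang et al. (2026) treat finite-horizon problems. Bouzebda and Trevezas (2026) characterize validity for a countable chain. In all of these works the chain is fixed, so each fitted row converges. Methods that avoid estimating the kernel need other inputs: a block length (Politis and Romano, 1994), an explicit minorization (Bertail and Clémençon, 2006), or independent episodes (Hao et al., 2021).

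Conditioning on transition counts is classical (Whittle, 1955), and Grünewälder and Obermayer (2011) apply it to value estimation. Closest to our work, Theorem 3.1 of Bouzebda and Trevezas (2026) writes the excess variance of a simulated regeneration cycle as a sum over removable loops. Lemma 1(iv) below is their identity, stated for several entrances. We prove it by the determinant calculation behind the BEST theorem on Eulerian circuits, because that calculation also yields two other facts we need.

The moment formula in Lemma 4 is a permutation analogue of a formula of Fyodorov and Khoruzhenko (2007) for unitary matrices. Hall, Puder and Sawin (2018) use the same representations to compute expected characteristic polynomials. Chatterjee and Diaconis (2020) show that composing a Markov kernel with a random permutation can speed up mixing.

**Open problems.** To our knowledge, two questions have not been answered. **(i)** How large can the state space be, relative to the data, before the model-based bootstrap fails? **(ii)** Does the answer change when the behavior policy depends on history?

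## 3 Main Theoretical Results

### 3.1 Assumptions

The first assumption limits serial dependence uniformly in $S$.

**Definition 1 (Regeneration).** Let $\nu$ be a probability vector and let $q:\mathcal S\times\mathcal A\to[0,1]$ satisfy $M^{(a)}_{s,t}\ge q(s,a)\nu(t)$. Given the trajectory, mark each transition $(s,a,t)$ independently as a *regeneration* with probability $q(s,a)\nu(t)/M^{(a)}_{s,t}$.

The state entered at a regeneration has law $\nu$ and is independent of the past (Nummelin, 1978).

**Assumption 1 (Regeneration).** There are such $q$ and $\nu$, and an integer $m$ independent of $n$, with the following property. Given any history up to $X_i$, one of $Y_i,\dots,Y_{i+m-1}$ is a regeneration with probability at least $1/2$.

The marks are unobserved, and the bootstrap uses none of $q$, $\nu$, $m$. The second assumption concerns an observable quantity.

**Definition 2 (Rare Loops).** Let $L_n(k)$ count the times $i$ for which there is $j$ with $i<j\le\min(i+k,n-1)$, $X_j=X_i$, and $N_{X_t}\le k$ for all $i\le t\le j$.

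**Assumption 2 (Few Rare Loops).** For every fixed $k$, $L_n(k)/n\to0$ in probability.

Assumption 2 holds if $S=o(n)$, and also if $\max M^{(a)}_{s,t}\to0$. Appendix A gives sufficient conditions for both assumptions.

### 3.2 Bootstrap Distributional Consistency

Write $Z^*\approx\mathcal N(0,v)$ if the bounded-Lipschitz distance between the conditional law of $Z^*$ and $\mathcal N(0,v)$ tends to zero in probability.

For a stationary Markov policy, let $p=(p_s)$ be the stationary law of the state, $\mu$ the stationary mean of $f$, and $\sigma_n^2$ its long-run variance. Under Assumption 1, the law of $\sqrt n(\bar f-\mu)$ approaches $\mathcal N(0,\sigma_n^2)$. We therefore call the bootstrap *consistent for $f$* if $\sqrt n(\bar f^*-\bar f)\approx\mathcal N(0,\sigma_n^2)$.

**Theorem 1 (Birthday Threshold).** *Let the behavior policy be stationary and Markov, and let Assumption 1 hold.*

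*(i) If $n\|p\|_2\to\infty$, then for every sequence $|f|\le1$ there are random variables $\hat v_n=O_{\mathbb P}(1)$ such that*
$$\sqrt n(\bar f^*-\bar f)\approx\mathcal N(0,\hat v_n),\qquad \hat v_n\ge\sigma_n^2-o_{\mathbb P}(1).$$

*(ii) The bootstrap is consistent for every sequence $|f|\le1$ if and only if $n\|p\|_2\to\infty$ and Assumption 2 holds.*

Since $\|p\|_2^2\ge1/S$, the condition in (i) holds whenever $S=o(n^2)$. When $\max_sp_s=O(1/S)$, the two conditions are equivalent.

*Proof sketch.* The lemmas are in Appendix B and the full proof is in Appendix C.

**Step 1 (Cutting).** We cut the observed path at regenerations and forget how the pieces were joined. What remains is a network with a doubly stochastic matrix $D$ of entrance-to-exit probabilities. Given the network, the forgotten wiring is a random permutation whose density is a determinant (Lemma 1).

**Step 2 (Rewiring).** Above the birthday threshold, $D$ is far from every permutation matrix (Lemma 3). At a geometric time, the bootstrap characteristic function is determined by a ratio of determinants. Schur orthogonality shows that this ratio is asymptotically independent of the wiring (Lemma 4), which gives a Gaussian limit (Lemma 5).

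**Step 3 (Variance).** The limiting variance is $\sigma_n^2$ plus a nonnegative sum over loops. This sum vanishes for all $f$ exactly under Assumption 2.

**Step 4 (Necessity).** Below the threshold, the pieces are disjoint with probability bounded away from zero. The bootstrap then visits them in their original order. ∎

Because $S$ is unrestricted, the theorem allows the state to be enlarged.

**Proposition 1 (Episodic Data).** *Concatenate $K$ i.i.d. episodes of fixed length $T$ through a common reset state. Let the state include the time step and any part of the current episode that the policy uses. As $K\to\infty$, the bootstrap is consistent for every sequence $|f|\le1$, whatever the size of $S$.*

Here the initial states are redrawn from their empirical law.

For arbitrary policies we consider *scores*, meaning functions with $\sum_tM^{(a)}_{s,t}f(s,a,t)=0$ for all $(s,a)$. Bellman errors are scores.

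**Proposition 2 (Arbitrary Policies).** *Let Assumption 1 hold under any behavior policy, and let $S=o(n)$. Then $\bar f^*-\bar f\to0$ in probability for every sequence $|f|\le1$. If $f$ is a score, then*
$$\sqrt n(\bar f^*-\bar f)\approx\mathcal N(0,v_n),\qquad v_n=n^{-1}\textstyle\sum_{i<n}f(Y_i)^2 .$$
*If also $v_n-\sigma_n^2\to0$ in probability for deterministic $\sigma_n^2$, then the law of $\sqrt n\bar f$ approaches $\mathcal N(0,\sigma_n^2)$ and the bootstrap is consistent.*

### 3.3 Applications to OPE

Fix a discount factor $\gamma$, a stationary target policy $\pi$ and a state $s_0$. Let the rewards $r(s,a)$ and the features $\phi(s,a)\in\mathbb R^d$ be uniformly bounded, with $d$ fixed. Put $\phi_\pi(t)=\sum_a\pi(a\mid t)\phi(t,a)$. Let $\hat B$ and $\hat b$ be the sample averages of
$$\phi(s,a)\{\phi(s,a)-\gamma\phi_\pi(t)\}^\top\quad\text{and}\quad\phi(s,a)r(s,a).$$
The least-squares temporal-difference estimator (Lagoudakis and Parr, 2003) is $\hat V=\phi_\pi(s_0)^\top\hat B^{-1}\hat b$. It is recomputed on each bootstrap trajectory.

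Given a matrix $B$ and a vector $\theta$, define the target $V=\phi_\pi(s_0)^\top\theta$ and
$$\xi(s,a,t)=\phi(s,a)\{r(s,a)+\gamma\phi_\pi(t)^\top\theta-\phi(s,a)^\top\theta\},\qquad f=\phi_\pi(s_0)^\top B^{-1}\xi .$$

**Proposition 3 (Bootstrap Validity for OPE).** *Let Assumption 1 hold. In each case below, suppose that $\|B^{-1}\|$, $\|\theta\|$ and $1/\sigma_n^2$ are bounded.*

*(i) Let the behavior policy be stationary and Markov with $n\|p\|_2\to\infty$. Take $B,b$ to be the stationary means and $\theta=B^{-1}b$. Then the percentile and pivot CIs for $V$ of nominal level $1-\alpha$ have asymptotic coverage at least $1-\alpha$. Under Assumption 2 their coverage tends to $1-\alpha$.*

*(ii) Let the behavior policy be arbitrary, $S=o(n)$ and $Q_\pi=\phi^\top\theta$. Suppose $\hat B-B\to0$ and $v_n-\sigma_n^2\to0$ in probability for deterministic $B$ and $\sigma_n^2$. Then the coverage of both CIs tends to $1-\alpha$.*

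The target is $V_\pi(s_0)$ whenever $Q_\pi$ is linear in $\phi$. Otherwise, in (i), it is the value at the projected Bellman fixed point.

## 4 Examples

**Below the birthday threshold.** Let the states be i.i.d. uniform with $n^2/(2S)\to c$. With probability tending to $e^{-c}$, no state repeats. Then $\bar f^*=\bar f$, and both CIs are single points. If instead $S=n^{1.99}$, Theorem 1 gives consistency, although all but a vanishing fraction of the bootstrap steps are deterministic.

**Rare loops.** Let the chain stay put with probability $1/2$ and otherwise jump to a uniform state, with $n\ll S\ll n^2$. Let $f$ be a balanced $\pm1$ function of the current state. Holding times $\ell$ have mean $2$ and second moment $6$, so $\sigma_n^2=3$.

Apply Lemma 5 with the jumps as cuts. All but $o_{\mathbb P}(n)$ blocks occupy a state of their own, and each such block asymptotically contributes $\ell^2+\ell(\ell-1)$ to (B.2). The bootstrap variance therefore tends to $5$, and the CIs are strictly conservative.

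**History dependence.** Consider $K$ episodes of three transitions, with the following score.

1. From a reset state, action $(j,a)$ with $a=\pm1$ leads to state $(j,b)$, where $b$ is a fair sign. The score is $ab$.
2. The chain moves to a state $c$, another fair sign. The score is $c$.
3. The chain resets, with score $0$.

Fix $k\ge2$. The policy uses each index $j$ for $k$ consecutive episodes. It draws $a$ at random in the first of them, observes $b_1$ and $c_1$, and takes $a=-b_1c_1$ in the others. Thus $S/n\to2/(3k)$, the policy has bounded memory, and the true variance per episode is $2$.

At a middle state visited $N$ times, the bootstrap pairs incoming and outgoing scores independently. This adds $2(\sum ab)(\sum c)/N$ to the total second moment, with sums over those visits. The term has mean $0$ at $(j,-b_1)$. At $(j,b_1)$ it has mean $-2\mathbb E(1-1/N)$, where $N\sim1+\mathrm{Bin}(k-1,1/2)$.

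Different indices are independent, and bootstrap episodes are i.i.d. and bounded. The bootstrap limit is therefore Gaussian with variance per episode
$$2-\tfrac2k\,\mathbb E(1-1/N)<2 .$$
The CIs undercover, even though $S/n$ can be an arbitrarily small constant. Hence $S=o(n)$ is sharp in Proposition 2, and Theorem 1 does not extend to history-dependent policies.

## 5 Conclusion

The model-based bootstrap can be valid when its fitted model is far from the truth. Under a stationary policy it needs only a trajectory that meets itself many times. Under an arbitrary policy it needs many visits per state on average.

The results have three limitations. First, Assumption 1 uses a one-step minorization, and we do not know whether bounded mixing time suffices. Second, we treat smooth functions of finitely many averages. This excludes the tabular off-policy plug-in estimator with growing $S$, which needs coverage of the state–action space. Lastly, the results are asymptotic and give no convergence rates.

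## A Sufficient Conditions for Assumptions 1 and 2

Assumption 1 holds under every policy if $M^{(a)}_{s,t}\ge\delta\nu(t)$ for a fixed $\delta>0$, with $m=\lceil1/\delta\rceil$. This includes chains that restart with a fixed probability. It also holds if some state $s_0$ is entered within $m$ steps with probability at least $1/2$ from any history. In that case take $\nu$ to be the point mass at $s_0$ and $q(s,a)=M^{(a)}_{s,s_0}$.

The sufficient conditions for Assumption 2 follow from $L_n(k)\le kS$ and $\mathbb EL_n(k)\le nk\max M^{(a)}_{s,t}$.

## B Auxiliary Lemmas for Theorem 1

In Appendices B and C, the policy is stationary and Markov and Assumption 1 holds. Constants do not depend on $n$ or $f$. Vector norms are Euclidean unless indicated.

### B.1 The Network and Its Routings

Color each regeneration among $Y_0,\dots,Y_{n-2}$ red with probability $\varepsilon$ and blue otherwise. View the closed dataset as a directed circuit with $n$ edges. Choose one color, of fixed probability $\rho>0$, and call its edges *cuts*. The $J$ cuts divide the circuit into *blocks* of lengths $\ell_1,\dots,\ell_J$, each ending with a cut.

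A window of $x$ steps has no cut with probability at most $(1-\rho/2)^{\lfloor x/m\rfloor}$. So the length of the block containing a given time has an exponential tail on the scale $1/\rho$. It follows that, for some $c=c(m,\rho)>0$,
$$\mathbb E\sum_j\ell_j^k\le C_kn\rho^{1-k},\qquad \ell_{\max}=O_{\mathbb P}(\log n),\qquad \mathbb P(J> cn)\to1. \tag{B.1}$$

Detach each cut from its head. The edge becomes an *exit*, and its former head becomes an *entrance*. Number the exits, the entrances and the other edges independently and uniformly at random. The *network* $\mathcal G$ records these labeled objects with their states, actions and colors, and identifies the closing edge. It forgets two things:

- the *wiring* $W$, the permutation matrix sending each exit to its entrance;
- the *routing* $R$, which at each state matches the arrivals (entrances and incoming edges) bijectively to the outgoing edges.

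Any routing splits the edges into $J$ entrance-to-exit paths and some cycles. Let $\mathcal R_k$ be the set of routings with $k$ cycles. Let $\Pi_R$ be the permutation matrix sending each entrance to the exit of its path. The observed routing lies in $\mathcal R_0$, and its paths are the blocks.

A *loop* is the part of a block between two departures from the same state. If a loop or cycle $\mathcal L$ leaves state $s$ exactly $N_s(\mathcal L)$ times, put
$$c(\mathcal L)=\sum_sN_s(\mathcal L)\{N_s-N_s(\mathcal L)\}.$$

A *passage* from entrance $j$ is the bootstrap chain run from there until it takes an exit. Write $\mathbb E_j$ for its expectation, $\tau$ for its number of edges, and $D_{jk}$ for the probability that it takes exit $k$. For a $J\times J$ matrix, a prime denotes compression to $\mathbf 1^\perp$.

**Lemma 1 (Conditional Laws).**

*(i) Given $\mathcal G$, $R$ is uniform on $\mathcal R_0$, and $\Pi_RW$ is an independent uniform $J$-cycle.*

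*(ii) $D=\mathbb E[\Pi_R\mid\mathcal G]$. The expected numbers of visits to any edge, summed over the $J$ passages, equal one.*

*(iii) Given $\mathcal G$, $W$ has density $\Delta(W)=\det(I-D'W')$ with respect to the uniform law.*

*(iv) Let $w$ be a $\mathcal G$-measurable edge function, extended additively to paths, and let $F$ be its sum along a passage. Then*
$$\sum_j\mathbb E_jF^2=\mathbb E\Big[\sum_{\text{blocks }\mathcal B}w(\mathcal B)^2+2\sum_{\text{loops }\mathcal L}\frac{w(\mathcal L)^2}{c(\mathcal L)}\ \Big|\ \mathcal G\Big]. \tag{B.2}$$

*Proof.* (i) The probability of a colored trajectory is a product over its edges. The closing edge $(s,a,t)$ contributes $\pi_b(a\mid s)\mathbb P(X_0=t)$. A cut contributes $\rho\,\pi_b(a\mid s)q(s,a)\cdot\nu(t)$, which factors over its exit and entrance. The product therefore depends only on $\mathcal G$.

Labeled trajectories with network $\mathcal G$ correspond bijectively to pairs $(R,W)$ with $R\in\mathcal R_0$ and $\Pi_RW$ a $J$-cycle. This proves (i).

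(ii) View a routing as a $0$–$1$ successor matrix on edges and entrances. Let $P$ be its average over all routings. This is the transition matrix of a passage. For every matrix $H$,
$$\operatorname{avg}_R\det(H-R)=\det(H-P). \tag{B.3}$$
To see this, expand the determinant linearly in the minors of $R$. These factor over states into minors of independent uniform permutation matrices. Minors of size one have the required mean. Larger minors have mean zero, by swapping two rows, and the corresponding minors of the rank-one average vanish too.

We have $\det(I-zR)=\prod_{\text{cycles}}(1-z^{|\mathcal L|})$. Letting $z\uparrow1$ gives $\det(I-R)=1\{R\in\mathcal R_0\}$. The same limit shows that the adjugate of $I-R$ is $\sum_kR^k$ on $\mathcal R_0$, is $\mathbf 1_{\mathcal L}\mathbf 1_{\mathcal L}^\top$ when $\mathcal L$ is the only cycle, and is zero otherwise. Apply (B.3) and its derivatives in $H$ at $H=I$ to obtain
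$$G:=(I-P)^{-1}=\frac1{|\mathcal R_0|}\Big(\sum_{R\in\mathcal R_0}\sum_{k\ge0}R^k+\sum_{R\in\mathcal R_1}\mathbf 1_{\mathcal L}\mathbf 1_{\mathcal L}^\top\Big). \tag{B.4}$$
Entrances lie on no cycle. Hence $G(j,e)$ is the probability, given $\mathcal G$, that edge $e$ lies on the path from entrance $j$. This proves (ii).

(iii) Fix a wiring $W$, embed it among the matrices on edges and entrances, and take $H=I-zW$ in (B.3). Dividing by $\det(I-P)$ gives
$$\det(I-zDW)=\operatorname{avg}_{R\in\mathcal R_0}\det(I-z\Pi_RW).$$
Divide by $1-z$ and let $z\to1$. Then $\Delta(W)$ is $J$ times the fraction of $R\in\mathcal R_0$ for which $\Pi_RW$ is a $J$-cycle. By (i), this is the density of $W$.

(iv) By (ii), the left side of (B.2) is $w^\top(2G-I)w$. The first part of (B.4) gives the sum over blocks.

For the second part, swap the predecessors of the two departures that delimit a loop. This detaches the loop as a cycle. Conversely, a routing whose only cycle is $\mathcal L$ arises from exactly $c(\mathcal L)$ such swaps. Here $c(\mathcal L)\ge1$, because every visited state has a path to an exit. This gives the sum over loops. ∎

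### B.2 Passage Lengths

**Lemma 2.** *For $k\ge1$, $\sum_j\mathbb E_j\tau^{k+1}\le(k+1)!\,n(3\ell_{\max}^2)^k$. The stationary bootstrap chain takes its first exit after at most $3\ell_{\max}^2$ steps on average.*

*Proof.* Restrict $P$ and $G$ to the $n$ edges, and let $x=Gy$. Let $u(s)$ be the average of $x$ over the edges leaving $s$. Let $u^-_e$ and $u^+_e$ be its values at the tail and head of $e$, with $u_e^+=0$ for exits.

Then $x=y+u^+$, $\|u^+\|\le\|u^-\|$ and $\langle u^-,x\rangle=\|u^-\|^2$. Therefore
$$\langle u^-,y\rangle=\langle u^-,u^--u^+\rangle\ge\tfrac12\|u^--u^+\|^2\ge\frac{\|u^-\|^2}{2\ell_{\max}^2}.$$
The last step telescopes along each block to its exit and uses Cauchy–Schwarz. Thus $\|G\|\le3\ell_{\max}^2$.

By Lemma 1(ii), $\sum_j\mathbb E_j\binom{\tau+k}{k+1}=\mathbf 1^\top G^k\mathbf 1$. The mean time to the first exit is $\mathbf 1^\top G\mathbf 1/n$. ∎

### B.3 Self-intersections

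Put $\kappa=J-\|D\|_F^2$. Let $\tilde R$ be an independent copy of $R$ given $\mathcal G$, and let $\mathcal I$ be the set of entrances at which $\Pi_R$ and $\Pi_{\tilde R}$ differ. Lemma 1(ii) gives $\mathbb E[|\mathcal I|\mid\mathcal G]=\kappa$.

**Lemma 3.** *If $n\|p\|_2\to\infty$, then $\kappa\to\infty$ in probability.*

*Proof.* A *crossing* is a pair of edges in different blocks that leave the same state. Let $H$ count the crossings, and let $H_{\max}$ be the largest number involving one block.

Swapping predecessors at a crossing is an involution on pairs consisting of a routing in $\mathcal R_0$ and one of its crossings. It exchanges the exits of two entrances. If both were outside $\mathcal I$, then both join $\mathcal I$. Since $R$ is uniform, for every $k$,
$$\mathbb E[H-kH_{\max};\,|\mathcal I|\le k]\le(k+2)\,\mathbb EH_{\max}. \tag{B.5}$$

Continue the colored chain past time $n$. Let $U_0$ be the vector of state visits up to the first cut, and let $U_1,U_2,\dots$ be those of the subsequent i.i.d. blocks. Then $g=\mathbb EU_1$ is $p$ times the mean block length, so $x:=n\|g\|\to\infty$.

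Let $\Gamma(s,t)$ be the expected number of visits to $t$, starting from $s$, up to the next cut. Its row sums are bounded, and
$$\mathbb E\,U_1(s)U_1(t)\le g(s)\Gamma(s,t)+g(t)\Gamma(t,s).$$
For $I_{jk}=\langle U_j,U_k\rangle$, this gives
$$\mathbb EI_{12}=\|g\|^2,\quad \mathbb EI_{12}^2\le C\|g\|^2,\quad \mathbb EI_{12}I_{13}\le C\|g\|^3,\quad \mathbb EI_{01}\le C\|g\|.$$

With indices in $\{1,\dots,n\}$, we get $\sum_j\mathbb E(\sum_{k\ne j}I_{jk})^2=O(x^3)$. Hence $\mathbb EH_{\max}=O(x^{3/2})$. Also, $\sum_{1\le j<k\le cn}I_{jk}$ has mean of order $x^2$ and variance $O(x^3)$. By (B.1), $H\ge c'x^2$ with probability tending to one.

Now (B.5) gives $\mathbb P(|\mathcal I|\le k)\to0$ for every $k$. The conditional Markov inequality finishes the proof. ∎

### B.4 Random Rewiring

**Lemma 4.** *Fix a network and a constant $C_0$. Let $E$ be a complex $J\times J$ matrix and put $\omega=-\mathbf 1^\top E\mathbf 1$. Suppose that each of*
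$$\|E\|_F,\quad\|E\mathbf 1\|,\quad\|E^\top\mathbf 1\|,\quad|\omega|,\quad1/|\omega|,\quad|\operatorname{tr}(ED^\top)|/\sqrt\kappa$$
*is at most $C_0$. If $W$ has density $\Delta$, then*
$$\frac{J\det(I-(D+E)W)}{\Delta(W)}-\omega\to0$$
*in probability as $\kappa\to\infty$, uniformly over networks and $E$.*

*Proof.* **Step 1 (Schur complement).** Split $\mathbb C^J$ into the span of $\mathbf 1$ and $\mathbf 1^\perp$. Then $W=1\oplus W'$. The matrix $D+E$ has corner entry $1-\omega/J$ and off-diagonal blocks of norm $O(J^{-1/2})$. Hence
$$J\det(I-(D+E)W)=\omega\,\Delta_1,\qquad \Delta_1=\det(I-D_1W'),$$
where $D_1$ is $D'+E'$ plus a matrix of rank at most one and bounded norm.

Put $D_0=D'$ and $\Delta_0=\Delta$. We have $\|D_0\|\le1$, $\|D_1-D_0\|_F=O(1)$ and $\operatorname{tr}((D_1-D_0)D_0^\top)=O(\sqrt\kappa)$. It remains to show that $\Delta_1/\Delta_0\to1$.

**Step 2 (Second moments).** Let $\mathbb E_u$ denote expectation for uniform $W$. The exterior powers $\wedge^kW'$, $0\le k<J$, are pairwise inequivalent irreducible representations of the symmetric group, of dimensions $\binom{J-1}k$ (Fulton and Harris, 1991, Proposition 3.12 and Exercise 4.6).

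Expand $\Delta_a=\sum_k(-1)^k\operatorname{tr}(\wedge^kD_a\wedge^kW')$. Writing $\dagger$ for the conjugate transpose, Schur orthogonality and the beta integral give
$$\mathbb E_u\Delta_a\overline{\Delta_b}=\sum_k\frac{\operatorname{tr}\wedge^k(D_aD_b^\dagger)}{\binom{J-1}k}=J\int_0^1\det(I-t\Omega)\,dt,\qquad \Omega=I-D_aD_b^\dagger .$$

The symmetric matrix $I-D_0D_0^\top$ has eigenvalues in $[0,1]$ and trace $\kappa$. So for all $a,b\in\{0,1\}$, we have $\operatorname{tr}\Omega=\kappa(1+o(1))$ and $\|\Omega\|_F^2\le\kappa(1+o(1))$. For large $\kappa$ and $0\le t\le1$,
$$|\det(I-t\Omega)|\le\exp\big(-t\operatorname{Re}\operatorname{tr}\Omega+t^2\|\Omega\|_F^2/2\big)\le e^{-t\kappa/4}.$$
At $t=x/\kappa$ the determinant tends to $e^{-x}$. By dominated convergence, all four moments equal $(1+o(1))J/\kappa$. Thus
$$\mathbb E_u|\Delta_1-\Delta_0|^2=o(J/\kappa). \tag{B.6}$$

**Step 3 (Lower bound on the density).** Fix $\delta\in(0,1)$ and put $k=\lfloor\sqrt\delta J/\kappa\rfloor$, which is at most $J/2$ for large $\kappa$. Let $\mathcal E$ be the event that $\Pi_{\tilde R}W$ has no cycle of length at most $k$.

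For uniform $W$, $\mathcal E$ has probability at most $1/(k+1)$. Indeed, reveal a uniform permutation cycle by cycle. With $i$ values left to assign, the current cycle closes with probability $1/i$. The last cycle is therefore longer than $k$ with probability $\prod_{i=2}^{k+1}(1-1/i)=1/(k+1)$.

Under the density $\Delta$, Lemma 1(i) writes $\Pi_{\tilde R}W$ as $\Pi_{\tilde R}\Pi_R^{-1}$ times an independent uniform $J$-cycle. The first factor moves $\kappa$ points on average, and every short cycle of the product contains one of them. Reveal the $J$-cycle along the orbit of a given point. The orbit closes within $k$ steps with probability at most $k/(J-k)$. Hence $\mathbb P(\mathcal E^c)\le2k\kappa/J\le2\sqrt\delta$, and
$$\mathbb P(\Delta_0<\delta J/\kappa)\le2\sqrt\delta+\frac{\delta J}{\kappa(k+1)}\le3\sqrt\delta .$$

**Step 4 (Conclusion).** On the event where $|\Delta_1-\Delta_0|>\eta\Delta_0$ and $\Delta_0\ge\delta J/\kappa$, the density satisfies $\Delta_0\le\kappa|\Delta_1-\Delta_0|^2/(\eta^2\delta J)$. Therefore
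$$\mathbb P(|\Delta_1/\Delta_0-1|>\eta)\le3\sqrt\delta+\frac{\kappa}{\eta^2\delta J}\,\mathbb E_u|\Delta_1-\Delta_0|^2 .$$
Apply (B.6) and let $\delta\to0$. ∎

### B.5 The Gaussian Limit

Let $\varphi$ be a function of a transition and its color, with $|\varphi|\le1$, whose value on a cut does not depend on the head. Then $w=\varphi-\bar\varphi$ is $\mathcal G$-measurable. Let bootstrap edges keep their colors, and put
$$S_r=\sum_{i<r}w(Y_i^*),\qquad Z^*(\varphi)=S_n/\sqrt n,\qquad \hat v(\varphi)=n^{-1}\sum_j\mathbb E_jF^2 .$$
By (B.1) and (B.2), $\mathbb E\hat v(\varphi)=O(1)$.

**Lemma 5.** *If $n\|p\|_2\to\infty$, then for every real $u$,*
$$\mathbb E^*e^{\mathrm iuZ^*(\varphi)}-e^{-u^2\hat v(\varphi)/2}\to0\quad\text{in probability.}$$

*Proof.* **Step 1 (Geometric time).** Fix $\lambda>0$ and put $\beta=e^{-\lambda/n}$. Let $\zeta$ be independent of the chain, with $\mathbb P(\zeta\ge r)=\beta^r$. Define $E$ by
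$$(D+E)_{jk}=\mathbb E_j[\beta^\tau e^{\mathrm iuF/\sqrt n};\text{ exit }k].$$
Lemmas 1 and 2 give $\sum_j\mathbb E_j\tau=n$, $\sum_j\mathbb E_jF=0$ and $\sum_j\mathbb E_j\tau^3=O_{\mathbb P}(n\log^4n)$. Since $|F|\le2\tau$, a Taylor expansion yields
$$\omega=\lambda+u^2\hat v/2+o_{\mathbb P}(1).$$

Let $m_{jk}=\mathbb E_j[|1-\beta^\tau e^{\mathrm iuF/\sqrt n}|^2;\text{ exit }k]$. Then $\sum m_{jk}\le2u^2\hat v+o_{\mathbb P}(1)$ and $|E_{jk}|^2\le D_{jk}m_{jk}$. Because $D$ is doubly stochastic, Cauchy–Schwarz bounds $\|E\|_F$, $\|E\mathbf 1\|$ and $\|E^\top\mathbf 1\|$ by $(\sum m_{jk})^{1/2}$. Moreover, $\sum D_{jk}(1-D_{jk})=\kappa$, so
$$|\operatorname{tr}(ED^\top)|\le|\omega|+\sum|E_{jk}|(1-D_{jk})\le|\omega|+\Big(\kappa\sum m_{jk}\Big)^{1/2}.$$
Thus the hypotheses of Lemma 4 hold with $C_0=O_{\mathbb P}(1)$.

Split the path up to time $\zeta$ at its exits. This gives
$$\psi:=\mathbb E^*e^{\mathrm iuS_\zeta/\sqrt n}=x^\top W\{I-(D+E)W\}^{-1}y+o_{\mathbb P}(1).$$
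Here $x_k$ is defined like $(D+E)_{jk}$ but from the stationary start, and
$$y_j=\mathbb E_j\sum_{r<\tau}(1-\beta)\beta^re^{\mathrm iuS_r/\sqrt n}.$$
The error term comes from $\zeta$ falling before the first exit. Both vectors are $\mathcal G$-measurable, with $\|x\|_1\le1$ and $\|y\|_1\le\lambda$. Lemma 2 gives $\mathbf 1^\top x\to1$ and $\mathbf 1^\top y\to\lambda$ in probability.

Lemma 4 therefore also applies to $E-yx^\top$, for which $\omega$ is replaced by $\omega+\lambda+o_{\mathbb P}(1)$. The matrix determinant lemma and Lemmas 1(iii), 3 and 4 give
$$\psi=\frac{\det(I-(D+E-yx^\top)W)}{\det(I-(D+E)W)}-1+o_{\mathbb P}(1)=\frac{\lambda}{\lambda+u^2\hat v/2}+o_{\mathbb P}(1). \tag{B.7}$$

**Step 2 (Fixed time).** Put $\chi_n(t)=\mathbb E^*e^{\mathrm iuS_{\lfloor nt\rfloor}/\sqrt n}$, so that $\psi=\int_0^\infty\lambda e^{-\lambda t}\chi_n(t)\,dt$. Restrict to the event $\hat v\le C$ and pass to subsequences. We may then argue pathwise, assuming that (B.7) holds for all rational $\lambda$ and that $\hat v\to v$.

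Let $e(r)=(\mathbb E^*|1-e^{\mathrm iuS_r/\sqrt n}|^2)^{1/2}$. By stationarity, a shift of $r$ steps changes $\chi_n$ by at most $e(r)$, and $e(r)\le e(r+r')+e(r')$. Average the latter inequality over $r'=\zeta$. For $r\le n/\lambda$ we obtain
$$e(r)\le(1+\beta^{-r})(2-2\operatorname{Re}\psi)^{1/2}\le4|u|\sqrt{v/\lambda}+o(1).$$
Since $\lambda$ can be arbitrarily large, the $\chi_n$ are asymptotically equicontinuous. Every limit point has Laplace transform $1/(\lambda+u^2v/2)$, and so equals $e^{-u^2vt/2}$. Take $t=1$. ∎

## C Proof of Theorem 1

We use the following form of the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2). If a uniformly bounded martingale difference array has $n^{-1}\sum d_i^2\to v$ in probability for a constant $v$, then $n^{-1/2}\sum d_i\Rightarrow\mathcal N(0,v)$. Below, constants $C$ do not depend on $\varepsilon$, and $o(1)$ terms are for fixed $\varepsilon$.

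**Step 1: Sampling law.** Let $g(s)$ be the expected sum of $f-\mu$ from state $s$ up to and including the first regeneration. Then $|g|\le4m$, and the renewal-reward formula gives $\sum_s\nu(s)g(s)=0$. Hence
$$d_i=f(Y_i)-\mu+g(X_{i+1})-g(X_i)$$
are bounded martingale differences. Their stationary second moment is $\sigma_n^2$, so $\sigma_n^2\le C$.

The same decomposition gives a law of large numbers for any bounded function of transitions, in particular for $d_i^2$. The martingale theorem, applied along subsequences, shows that the law of $\sqrt n(\bar f-\mu)$ approaches $\mathcal N(0,\sigma_n^2)$.

**Step 2: Removing the red edges.** Assume $n\|p\|_2\to\infty$ and take $\varepsilon\le1/2$. Write $f=\varphi+h$ with $h=f\,1\{\text{red}\}$. Apply Lemma 5 to $\varphi$ with red cuts, and to $h$ with blue cuts.

For $h$, a block of length $\ell$ contributes at most $C\ell^4(1\{\text{it has a red edge}\}+\bar h^2)$ to (B.2). The expected number of red edges is at most $\varepsilon n$. Cauchy–Schwarz and (B.1) give $\mathbb E\hat v(h)\le C\sqrt\varepsilon$.

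By Lemma 5, $\mathbb E|1-e^{\mathrm iuZ^*(h)}|^2\le Cu^2\sqrt\varepsilon+o(1)$. Since $Z^*:=\sqrt n(\bar f^*-\bar f)=Z^*(\varphi)+Z^*(h)$,
$$\mathbb E\big|\mathbb E^*e^{\mathrm iuZ^*}-e^{-u^2\hat v(\varphi)/2}\big|\le C|u|\varepsilon^{1/4}+o(1). \tag{C.1}$$

**Step 3: The variance.** Use red cuts and $w=\varphi-\bar\varphi$. For a block $\mathcal B$ of length $\ell$, let $d(\mathcal B)$ be the sum of its $d_i$. Then
$$w(\mathcal B)=d(\mathcal B)+O(1)+\ell(\mu-\bar\varphi).$$
We have $\mathbb EJ\le\varepsilon n$ and $\mathbb E(\mu-\bar\varphi)^4\le C\varepsilon^4+o(1)$. Also, $\mathbb E(\sum\ell_j^2/n)^2\le\mathbb E\sum\ell_j^3/n\le C\varepsilon^{-2}$. It follows that
$$n^{-1}\mathbb E\sum_{\mathcal B}\{w(\mathcal B)-d(\mathcal B)\}^2\le C\varepsilon+o(1).$$

Apart from a negligible term from the block with the closing edge, $\sum_{\mathcal B}d(\mathcal B)^2-\sum_id_i^2$ is a martingale sum with variance $O(n/\varepsilon^2)$. So $n^{-1}\sum d(\mathcal B)^2-\sigma_n^2\to0$ in $L^1$. By (B.2),
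$$\mathbb E\big|\hat v(\varphi)-\sigma_n^2-\mathbb E[\Lambda\mid\mathcal G]\big|\le C\sqrt\varepsilon+o(1),\qquad \Lambda=\frac2n\sum_{\mathcal L}\frac{w(\mathcal L)^2}{c(\mathcal L)}\ge0. \tag{C.2}$$

**Step 4: Part (i) and sufficiency in (ii).** Let $\varepsilon=\varepsilon_n\to0$ slowly enough that the left side of (C.2) and the integral of that of (C.1) against $e^{-u^2}du$ both tend to zero. Set $\hat v_n=\hat v(\varphi)$.

The decomposition with $\varepsilon=1/2$ shows that $Z^*$ is tight. Then (C.1) near $u=0$ shows that $\hat v_n$ is tight. The continuity theorem for characteristic functions proves (i).

Now let Assumption 2 hold and fix $\varepsilon$. For $k<k'$, split $\mathbb E\Lambda$ into three parts.

- Blocks longer than $k$ contribute at most $C_\varepsilon/k$, by (B.1).
- In the other blocks, loops containing a state with $N_s>k'$ have $c(\mathcal L)\ge k'-k$. They contribute at most $Ck^3/(k'-k)$.
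- The remaining loops contribute at most $Ck^3\,\mathbb EL_n(k')/n+o(1)$.

Let $n$, then $k'$, then $k$ tend to infinity. This gives $\mathbb E\Lambda\to0$. Consistency follows from (C.1) and (C.2), since $\varepsilon$ is arbitrary.

**Step 5: Necessity of $n\|p\|_2\to\infty$.** Suppose that $n\|p\|_2$ is bounded along a subsequence. Take $\varepsilon=1$ and red cuts.

*Disjoint blocks.* Use $U_j$ and $g=\mathbb EU_1$ from Lemma 3. Call $\langle U_j,g\rangle$ the weight of block $j$. It bounds the probability that a new block meets block $j$. For some constant $c_0$, block $0$ has mean weight at most $c_0/n$, and each later block has mean weight at most $c_0/n^2$.

With probability at least $1/2$, block $0$ has weight at most $2c_0/n$. Divide blocks $1,\dots,n$ into $r$ groups of size at most $2n/r$. Suppose the blocks before a group have total weight at most $10c_0/n$. The group then:

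- meets an earlier block with probability at most $20c_0/r$;
- has an internal intersection with probability at most $4c_0/r^2$;
- has weight above $8c_0/(rn)$ with probability at most $1/4$.

For a large fixed $r$, none of these occurs with probability at least $1/2$. By induction over groups, all blocks have disjoint state sets with probability at least $2^{-r-1}$.

*A score that avoids loops.* We have $\max p_s\to0$ and $\nu\le2mp$. Let $k\to\infty$ so slowly that $\eta:=k(\max p_s)^{1/2}\to0$. Call transition $i$ *looped* if $X_{i'}=X_j$ for some $i-k<i'\le i<j\le i+k$.

Let $I$ be uniform on $\{0,\dots,n-1\}$. After a regeneration, the future is independent of the past and has marginals at most $2mp$. Hence $I$ is a looped regeneration with probability at most $2m\eta^2$.

Let $\mathcal Y$ be the set of $y$ with $\mathbb P(I\text{ looped}\mid Y_I=y)\le\eta$. Given $Y_I$, the mark is independent of being looped. Therefore
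$$\mathbb P(I\text{ is a regeneration},\,Y_I\notin\mathcal Y)\le2m\eta,\qquad \mathbb P(I\text{ looped},\,Y_I\in\mathcal Y)\le\eta .$$

Choose $\mathcal S_0\subset\mathcal S$ with $\nu(\mathcal S_0)\to1/2$, and put
$$f(s,a,t)=1_{\mathcal Y}(s,a,t)\{1_{\mathcal S_0}(t)-b(s,a)\},$$
with $b(s,a)\in[0,1]$ chosen to make $f$ a score. Regenerations have frequency at least $1/(2m)-o(1)$ and enter a state with law $\nu$. Thus $\sigma_n^2\ge1/(8m)-o(1)$.

Call a block *bad* if $f\ne0$ on an edge of one of its loops. Such a block is longer than $k$, or has a looped transition in $\mathcal Y$, or has the closing edge. There are $o_{\mathbb P}(n)$ bad blocks, so $\sum_{\text{bad}}\ell_j^3=o_{\mathbb P}(n)$ by (B.1).

*Degeneracy.* When the blocks are disjoint, the bootstrap passes through them in cyclic order. Each passage visits each edge of its block once on average, and exactly once if the edge lies on no loop. Its $f$-sum therefore equals the observed block sum unless the block is bad. In that case it has the same mean, and variance at most $6\ell_j^3$ by Lemma 2 applied to that block. By Kolmogorov's inequality, the accumulated deviation over two turns is uniformly $o_{\mathbb P}(\sqrt n)$.

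By Lemma 2, one turn lasts $n+o_{\mathbb P}(n^{0.6})$ steps, and the longest passage in two turns is $o_{\mathbb P}(\sqrt n)$. So $n\bar f^*$ differs from $n\bar f$ by $o_{\mathbb P}(\sqrt n)$ and by the observed sum over at most $n^{0.6}$ consecutive blocks. Azuma's inequality and a union bound show that the latter is also $o_{\mathbb P}(\sqrt n)$.

Thus $Z^*\to0$ on an event of probability bounded away from zero, while $\sigma_n^2$ stays bounded away from zero. Consistency fails.

**Step 6: Necessity of Assumption 2.** Let $n\|p\|_2\to\infty$, and suppose $\mathbb EL_n(k)\ge\delta n$ along a subsequence, for some fixed $k$ and $\delta>0$. Take $\varepsilon\le\delta/(2k)$. For each time counted by $L_n(k)$, select one segment as in Definition 2, and discard those with a red edge. At least $\delta n/2$ loops remain on average, each with $c(\mathcal L)\le k^2$. Their contribution $\Lambda_0$ to $\Lambda$ lies in $[0,8k^2]$.

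Give $f$ independent random signs on all transitions. In $w(\mathcal L)$, the sign of a transition on a selected loop has coefficient at least $1-k^2/n\ge1/2$. So $w(\mathcal L)^2$ averages at least $1/4$, and some choice of signs has $\mathbb E\Lambda_0\ge\delta/(4k^2)$.

For this $f$, (C.1) and (C.2) give
$$|\mathbb Ee^{\mathrm iZ^*}|\le(1-c)e^{-\sigma_n^2/2}+C\varepsilon^{1/4}+o(1),$$
where $c>0$ depends only on $\delta$ and $k$. Since $\sigma_n^2\le C$, this contradicts consistency for small $\varepsilon$. ∎

## D Proofs of Propositions

### D.1 Proof of Proposition 1

The concatenated process has a stationary Markov policy and enters the reset state at least once every $T+2$ steps. So Assumption 1 holds and $\|p\|_2\ge1/(T+2)$. Every return to a state passes through the reset state, whose count tends to infinity. Hence $L_n(k)=0$ eventually, and Theorem 1(ii) applies. ∎

### D.2 Proof of Proposition 2

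For a state function $u$, write $\|u\|_r=(n^{-1}\sum_{i<n}|u(X_i)|^r)^{1/r}$. Use the same normalization for sequences indexed by time. Let $\nabla u_i=u(X_{i+1})-u(X_i)$ along the closed dataset.

**Step 1 (Expansion).** Under any policy, the states entered at successive regenerations are i.i.d. with law $\nu$. Among the first $J$ of them, call a regeneration an *anchor* if its state occurs at least $100$ times. For $J\ge J_0:=\lfloor n/(4m)\rfloor$ and large $n$, there are $J'\ge J-100S\ge J/2$ anchors. Given the multiset of states, their order is uniform.

A set of states carrying $v\le J'/2$ anchors thus occupies a uniform $v$-subset of the $J'$ positions. There are at most $(100eJ'/v)^{v/100}$ such sets of anchor states. At most twice that many subsets of positions have $v/100$ or fewer boundaries between adjacent positions. Since $\binom{J'}v\ge(J'/v)^v$, the probability that some set has so few boundaries is at most
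$$2\sum_{100\le v\le J'/2}\big\{(100eJ'/v)^{1/50}\,v/J'\big\}^v=O(n^{-2}).$$

Take a union bound over $J_0\le J\le n$. With probability tending to one, this range contains the observed number of regenerations, which we now use as $J$. Integrating over level sets gives, for every $u$ with median $c$ over the anchors,
$$\sum_{\text{anchors}}|u-c|\le100\sum_i|\nabla u_i| .$$
Let $\ell(i)$ be the length of the segment between anchors that contains time $i$. Telescoping within segments yields
$$\|(u-c)/\ell\|_1\le101\|\nabla u\|_1. \tag{D.1}$$

**Step 2 (Segment lengths).** Let $\mathcal K$ be the set of states occurring at least $100$ times among the first $J_0$ regenerations. Every regeneration into $\mathcal K$ is an anchor. Among the first $J_0$, these form a uniform subset of density at least $1/2$. Later ones fall in $\mathcal K$ independently with probability $\nu(\mathcal K)$, and $\mathbb E\nu(\mathcal K^c)\le100S/(J_0+1)\to0$.

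On the event $\nu(\mathcal K)\ge1/2$, the number of regenerations in a segment therefore has a uniform exponential tail. The gaps between regenerations do too, by Assumption 1. A segment made of gaps $g_1,\dots,g_r$ has $\ell^5\le r^4\sum_jg_j^5$. Cauchy–Schwarz over all gaps gives $\|\ell\|_4=O_{\mathbb P}(1)$.

**Step 3 (Bootstrap averages).** Hölder's inequality gives $\|v\|_{4/5}\le\|\ell\|_4\|v/\ell\|_1$. Apply this and (D.1) to $v=\operatorname{sign}(u-c)|u-c|^{5/3}$, which has median zero. Since $\|\nabla v\|_1\le4\|u-c\|_{4/3}^{2/3}\|\nabla u\|_2$, we obtain
$$\|u-c\|_{4/3}\le O_{\mathbb P}(1)\|\nabla u\|_2\quad\text{simultaneously for all }u. \tag{D.2}$$

Let $h$ be a state function with empirical mean zero. Solve $u-\hat Pu=h$, where $\hat P$ is the irreducible bootstrap state kernel. Then
$$\tfrac12\|\nabla u\|_2^2=n^{-1}\sum_i(u(X_i)-c)h(X_i)\le\|u-c\|_{4/3}\|h\|_4 .$$
By (D.2), both $\|\nabla u\|_2$ and $\|u-c\|_{4/3}$ are $O_{\mathbb P}(1)\|h\|_4$.

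The sum $\sum_{i<n}h(X_i^*)$ equals $u(X_0^*)-u(X_n^*)$ plus a martingale with variance at most $n\|\nabla u\|_2^2$. Hence, simultaneously for all such $h$,
$$\mathbb E^*\Big|n^{-1/2}\sum_{i<n}h(X_i^*)\Big|\le O_{\mathbb P}(1)\|h\|_4. \tag{D.3}$$

**Step 4 (Conclusion).** Let $\hat f(s)$ be the average of $f$ over the observed transitions out of $s$. The variables $f(Y_i^*)-\hat f(X_i^*)$ are bounded martingale differences. Together with (D.3) for $h=\hat f-\bar f$, this proves $\bar f^*-\bar f\to0$.

Suppose $f$ is a score. Its sum $m_k$ over the first $k$ departures from $s$ is a martingale with bounded increments. Doob's inequality on dyadic ranges gives $\mathbb E\sup_km_k^4/k^3\le C$. Thus $\mathbb E\|\hat f\|_4^4\le CS/n\to0$, with the closing edge affecting only the constant. By (D.3),
$$\sqrt n(\bar f^*-\bar f)=n^{-1/2}\sum_{i<n}\{f(Y_i^*)-\hat f(X_i^*)\}+o_{\mathbb P}(1).$$
The average squared summand is $v_n+o_{\mathbb P}(1)$, by the first claim applied to $f^2$ and by $\|\hat f\|_2\to0$. The martingale central limit theorem, applied conditionally along subsequences, gives the bootstrap limit. Applied to $f(Y_i)$, it gives the sampling limit. ∎

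### D.3 Proof of Proposition 3

Whenever $\hat B$ is invertible, $\hat V-V=\phi_\pi(s_0)^\top\hat B^{-1}\bar\xi$. The same identity holds for the bootstrap replicate. In case (i), $\xi$ has stationary mean zero. In case (ii), its coordinates are scores by the Bellman equation.

Apply Theorem 1(i) or Proposition 2 to each coordinate. Then $\hat B-B$ and $\hat B^*-B$ are $o_{\mathbb P}(1)$, while $\bar\xi$ and $\bar\xi^*$ are $O_{\mathbb P}(n^{-1/2})$. Therefore
$$\sqrt n(\hat V-V)=\sqrt n\,\bar f+o_{\mathbb P}(1),\qquad \sqrt n(\hat V^*-\hat V)=\sqrt n(\bar f^*-\bar f)+o_{\mathbb P}(1).$$

Let $z$ be the $1-\alpha/2$ standard normal quantile. Both CIs have endpoints $\hat V\pm z\sqrt{\hat v_n/n}+o_{\mathbb P}(n^{-1/2})$, where $\hat v_n=v_n$ in case (ii). In case (i), $\hat v_n\ge\sigma_n^2-o_{\mathbb P}(1)$. Under Assumption 2, and in case (ii), $\hat v_n=\sigma_n^2+o_{\mathbb P}(1)$. Since $\sqrt n(\hat V-V)/\sigma_n\Rightarrow\mathcal N(0,1)$, the coverage claims follow. ∎
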